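\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\W{\mathcal{W}}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\oz{\bar{z}}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\Th{\Theta}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\bf A LOWER BOUND ON THE SPLITTING OF SOLUTIONS\\ TO METRICALLY REGULAR KKT SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
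\end{center}

{\small\noindent{\bf Abstract.} Consider an optimization problem with ${\cal C}^2$ data and a closed convex constraint set whose Karush-Kuhn-Tucker mapping is metrically regular around a solution. Mohammadi, Mordukhovich, and Sarabi showed that, under parabolic regularity and derivability, a perturbation of size $t$ moves all nearby solutions by $O(t)$. We prove a matching lower bound for every closed convex set. Unless the mapping is strongly regular, for each small $t$ some linear perturbation of the cost of norm at most $t$ has two nearby stationary points at distance at least $(1-o(1))t/h$, where $-h$ is the least eigenvalue of the Hessian of the Lagrangian. A parabolically regular example shows that the constant is optimal up to a factor of $3$. Under parabolic regularity and derivability, the bound gives a pointwise second-order test for when metric regularity implies strong regularity. For arbitrary closed convex sets we show that metric regularity implies strong regularity outside a porous set, and that it implies strong metric subregularity whenever the Hessian has at most two negative eigenvalues.}

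\section{Introduction}\label{intro}

This paper concerns the perturbed {\em Karush-Kuhn-Tucker} (KKT) systems of the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\;\ph_0(x)\quad\mbox{subject to}\quad f(x)\in\Th,
\end{equation}
where $\ph_0\colon\R^n\to\R$ and $f\colon\R^n\to\R^m$ are ${\cal C}^2$-smooth and $\Th$ is closed and convex. Mohammadi, Mordukhovich, and Sarabi \cite{mms} studied these systems, and the SQP method for solving them, when $\Th$ is parabolically regular and parabolically derivable. Their last result \cite[Theorem~5.6]{mms} says that {\em metric regularity} of the KKT mapping then implies its {\em strong metric subregularity}. After a perturbation of size $t$, all nearby solutions therefore lie within $O(t)$ of the original one and of each other.

This result could be improved in two ways. One could ask that the perturbed solutions be unique, which is {\em strong regularity}, or at least that they agree up to $o(t)$. One could also try to remove the assumptions on $\Th$.

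The available results in both directions require some structure of $\Th$. Metric and strong regularity agree for polyhedral sets by Dontchev and Rockafellar \cite{dr96} and for ${\cal C}^2$-cone reducible sets by Ma and Sun \cite{ms}. Gfrerer and Outrata \cite{go} prove the equivalence when the subspace containing (SC) derivative is a singleton; they also treat local minimizers under an additional second-order condition. Ouyang and Milzarek \cite{om} give a second subderivative criterion for definable prox-regular functions. The equivalence fails in general; see \cite[Example~4.7]{om}. The weaker conclusion of strong metric subregularity was derived in \cite{fu,dsz,mms} from directional differentiability or proto-differentiability.

Our {\em first goal} is a lower bound that uses only the closedness and convexity of $\Th$. Suppose that the KKT mapping is metrically regular but not strongly regular, and let $-h$ be the least eigenvalue of the Hessian of the Lagrangian. We prove that $h>0$ and that for {\em every} small $t$ there is a tilt of the cost of norm at most $t$ with two nearby stationary points $x,x'$ such that
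\begin{equation}\label{main}
\|x-x'\|\ge\big(1-o(1)\big)\,t/h.
\end{equation}
The constant $1/h$ does not depend on $\Th$, on the dimensions, or on the modulus of metric regularity. It cannot be replaced by any number larger than $3/h$, even in the setting of \cite{mms}. Thus the $O(t)$ bound on the distance between solutions that follows from \cite[Theorem~5.6]{mms} is exact at every small scale, unless this distance is zero. Under parabolic regularity and derivability we deduce a second-order test that tells which case occurs.

Our {\em second goal} is to see what remains of \cite[Theorem~5.6]{mms} for an arbitrary closed convex set. The lower bound implies that a metrically regular KKT mapping is strongly regular outside a closed porous subset of its graph. A separate planar argument shows that the conclusion of \cite[Theorem~5.6]{mms} holds at the reference point if the Hessian of the Lagrangian has at most two negative eigenvalues, and that strong regularity holds if it has at most one. We do not settle whether \cite[Theorem~5.6]{mms} holds for all closed convex sets with no restriction on the Hessian.

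The proof of \eqref{main} compares the {\em costs} of two stationary points. Tilting the cost in the direction $x-x'$ increases their difference at the rate $\|x-x'\|$, and two stationary points with different costs cannot be close. Metric regularity allows us to keep tilting. The idea of looking at such differences comes from the theory of generating functions in symplectic topology; see, e.g., \cite{tr}. No result of that theory is used.

The paper proceeds as follows. Section~\ref{sect2} contains definitions and auxiliary lemmas. The lower bound is proved in Section~\ref{sect3}. Section~\ref{sect4} gives the second-order test and two examples, and Section~\ref{sect5} treats arbitrary convex sets. Section~\ref{sect6} lists the remaining questions.

\section{Basic Notions and Auxiliary Results}\label{sect2}

All norms are Euclidean, $\B_r(a)$ is the closed ball with center $a$ and radius $r$, and $\B:=\B_1(0)$. We write $N_\Th$ for the normal cone of convex analysis and $\Pi$ for the projection onto $\Th$. Put $L(x,\lm):=\ph_0(x)+\la\lm,f(x)\ra$. The {\em KKT mapping} of \eqref{prob} and its {\em solution map} are
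\begin{equation*}
G(x,\lm):=\big(\nabla_xL(x,\lm),\,-f(x)+N_\Th^{-1}(\lm)\big),\qquad S:=G^{-1}.
\end{equation*}
For $z=(x,\lm)$ and $p=(v,w)$, the inclusion $z\in S(p)$ means that $\nabla_xL(x,\lm)=v$ and $\lm\in N_\Th(f(x)+w)$. This is the KKT system for minimizing the {\em tilted cost}
\begin{equation*}
V(x,v):=\ph_0(x)-\la v,x\ra
\end{equation*}
subject to $f(x)+w\in\Th$. The graph of $S$ is closed. We fix $\oz=(\ox,\olm)\in S(0)$ and set
\begin{equation*}
\oy:=f(\ox),\quad A:=\nabla f(\ox),\quad H:=\nabla^2_{xx}L(\ox,\olm),\quad h:=\max\{0,-\lm_{\min}(H)\}.
\end{equation*}

The mapping $G$ is {\em metrically regular} around $(\oz,0)$ with constant $\kappa>0$ if
\begin{equation*}
\dist\big(z;S(p)\big)\le\kappa\dist\big(p;G(z)\big)\quad\mbox{for all }(z,p)\mbox{ near }(\oz,0).
\end{equation*}
It is {\em strongly regular} there if, in addition, $S$ has a single-valued localization around $(0,\oz)$; this localization is then Lipschitz continuous. Hence a metrically regular $G$ fails to be strongly regular exactly when there are $p_j\to0$ and distinct $z_j,z_j'\in S(p_j)$ converging to $\oz$. The mapping $G$ is {\em strongly metrically subregular} at $(\oz,0)$ if $\|z-\oz\|\le\kappa\dist(0;G(z))$ for $z$ near $\oz$. A metrically regular $G$ has this property, with the same constant, exactly when $\oz$ is isolated in $S(0)$. The same definitions apply at other points of the graph and to other mappings.

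We use the following {\em perturbation theorem}; see \cite[Chapter~3]{dr}. Suppose that a mapping with locally closed graph has one of these three properties with constant $\kappa$. Add to it a single-valued mapping that vanishes at the reference point and is Lipschitz near it with constant $\mu<1/\kappa$. Then the sum has the same property with any constant larger than $\kappa/(1-\kappa\mu)$.

The following {\em standing assumption} is in force everywhere except in the examples.

\medskip\noindent
{\bf(MR)} The mapping $G$ is metrically regular around $(\oz,0)$ with constant $\kappa$.
\medskip

Given $\rho>h$, we choose $r>0$ so small that $\nabla^2_{xx}L(x,\lm)+\rho I$ is positive semidefinite on $\B_r(\ox)\times\B_r(\olm)$ and that the set
\begin{equation*}
\W_r:=\big\{(p,z)\in\gph S\;\big|\;\|p\|<r,\ \|z-\oz\|<r\big\}
\end{equation*}
has the following property, which comes from (MR):
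\begin{equation}\label{aubin}
(p,z)\in\W_r,\ \|p'\|<r\quad\Longrightarrow\quad\mbox{there is }z'\in S(p')\mbox{ with }\|z'-z\|\le\kappa\|p'-p\|.
\end{equation}
We also take $r$ small enough for $G$ to be metrically regular around $(z,p)$ for all $(p,z)\in\W_r$, and we put $t_0:=r/(4\max\{1,\kappa\})$.

The first lemma is known; for part (i) compare \cite{kk13} and \cite[Theorem~3.1 and Proposition~4.2]{go}. We include the short proof.

\begin{Lemma}[\bf multipliers and lifting of segments]\label{basic} Under {\rm(MR)} the following hold.

{\bf(i)} If $(p,(x,\lm))$ and $(p,(x,\lm'))$ belong to $\W_r$, then $\lm=\lm'$.

{\bf(ii)} If $(p,z)\in\W_{r/2}$ and $\|d\|\le t_0$, then there is a path $z(\cdot)$ on $[0,1]$, Lipschitz with constant $\kappa\|d\|$, such that $z(0)=z$ and $z(s)\in S(p+sd)$ for all $s$.
\end{Lemma}
\begin{proof}
To prove (i), let $p=(v,w)$ and $\mu:=\lm-\lm'$, so that $\nabla f(x)^*\mu=0$. For small $s>0$, property \eqref{aubin} gives $(x_s,\lm_s)\in S(v,w+s\mu)$ within $O(s)$ of $(x,\lm')$. The monotonicity of $N_\Th$ yields
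\begin{equation*}
0\le\la\lm_s-\lm,\,f(x_s)-f(x)+s\mu\ra=\big\la-\mu+O(s),\,\nabla f(x)(x_s-x)+s\mu+o(s)\big\ra=-s\|\mu\|^2+o(s).
\end{equation*}
Hence $\mu=0$. To prove (ii), apply \eqref{aubin} successively at the points $p+(i/j)d$, $i=0,\ldots,j$. All the resulting pairs stay in $\W_r$. Interpolating linearly gives paths with Lipschitz constant $\kappa\|d\|$. As $j\to\infty$, a subsequence converges uniformly, and its limit is the required path because $\gph S$ is closed.
\end{proof}

\begin{Lemma}[\bf costs of KKT solutions]\label{cost} Let $((v,w),(x,\lm))$ and $((v',w),(x',\lm'))$ belong to $\W_r$. Then
\begin{equation}\label{costs}
\big|V(x',v')-V(x,v)+\la v'-v,x\ra\big|\le\|v'-v\|\,\|x'-x\|+\frac{\rho}{2}\|x'-x\|^2.
\end{equation}
\end{Lemma}
\begin{proof}
Since $\lm\in N_\Th(f(x)+w)$ and $f(x')+w\in\Th$, we have $\la\lm,f(x')-f(x)\ra\le0$. By the choice of $r$,
\begin{equation*}
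\ph_0(x')-\ph_0(x)\ge L(x',\lm)-L(x,\lm)\ge\la v,x'-x\ra-\frac{\rho}{2}\|x'-x\|^2.
\end{equation*}
Exchanging the two solutions gives $\ph_0(x')-\ph_0(x)\le\la v',x'-x\ra+\frac{\rho}{2}\|x'-x\|^2$. The expression inside the absolute value in \eqref{costs} equals $\ph_0(x')-\ph_0(x)-\la v',x'-x\ra$, so the two inequalities imply the claim.
\end{proof}

\section{Lower Bound for the Splitting of KKT Solutions}\label{sect3}

We first show that any two distinct solutions, however close, can be driven apart at a fixed speed by changing only the tilt.

\begin{Proposition}[\bf separation of two solutions]\label{sep} Assume {\rm(MR)} and let $0<t\le t_0$. Let $(p_0,z_0)$ and $(p_0,z_0')$ belong to $\W_{r/2}$, where $p_0=(v_0,w)$ and $z_0\ne z_0'$. Then there are $v\in\B_t(v_0)$ and solutions $z=(x,\lm)\in\B_{\kappa t}(z_0)$ and $z'=(x',\lm')\in\B_{\kappa t}(z_0')$ in $S(v,w)$ such that
\begin{equation}\label{gap}
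|V(x',v)-V(x,v)|\ge\frac{t^2}{2\rho}\qquad\mbox{and}\qquad\|x-x'\|\ge\frac{t}{\rho}.
\end{equation}
\end{Proposition}
\begin{proof}
For a triple $\tau=(v,z,z')$ with $z,z'\in S(v,w)$, define
\begin{equation*}
\Delta(\tau):=V(x',v)-V(x,v),\qquad D(\tau):=\max\Big\{\|v-v_0\|,\ \frac{\|z-z_0\|}{\kappa},\ \frac{\|z'-z_0'\|}{\kappa}\Big\}.
\end{equation*}
The set $K$ of such triples with $D(\tau)\le t$ is compact, and the solutions that occur in it lie in $\W_r$. Lemma~\ref{cost} with $v'=v$ gives
\begin{equation}\label{quad}
|\Delta(\tau)|\le\frac{\rho}{2}\|x-x'\|^2\quad\mbox{for all }\tau\in K.
\end{equation}
It is therefore enough to prove the first inequality in \eqref{gap}. Put $\tau_0:=(v_0,z_0,z_0')$. By symmetry we may assume that $\Delta(\tau_0)\ge0$. Lemma~\ref{basic}(i) shows that $x_0\ne x_0'$.

We next describe one step of the separation. Let $\tau\in K$ satisfy $D(\tau)<t$ and $x\ne x'$. For small $s>0$ set $v_s:=v+s(x-x')/\|x-x'\|$. By \eqref{aubin} there are $z_s,z_s'\in S(v_s,w)$ within $\kappa s$ of $z$ and $z'$, respectively. Lemma~\ref{cost} gives
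\begin{equation*}
V(x_s,v_s)=V(x,v)-\la v_s-v,x\ra+O(s^2),\qquad V(x_s',v_s)=V(x',v)-\la v_s-v,x'\ra+O(s^2).
\end{equation*}
Thus the triple $\tau_s:=(v_s,z_s,z_s')$ belongs to $K$ and satisfies
\begin{equation}\label{step}
D(\tau_s)\le D(\tau)+s,\qquad\Delta(\tau_s)=\Delta(\tau)+s\|x-x'\|+O(s^2).
\end{equation}

Now fix $0<c<1/\sqrt{2\rho}$ and maximize over $K$ the continuous function
\begin{equation*}
J:=\sqrt{\max\{\Delta,0\}}-cD.
\end{equation*}
Its maximum is positive. Indeed, if $\Delta(\tau_0)>0$, then $J(\tau_0)>0$. If $\Delta(\tau_0)=0$, then a step from $\tau_0$ gives a triple at which $J\ge\sqrt{s\|x_0-x_0'\|+O(s^2)}-cs>0$.

Let $\tau$ be a maximizer. Then $\Delta(\tau)>0$, and so $x\ne x'$. If $D(\tau)<t$, then \eqref{step} and \eqref{quad} imply for small $s>0$ that
\begin{equation*}
J(\tau_s)-J(\tau)\ge\frac{s\|x-x'\|}{2\sqrt{\Delta(\tau)}}-cs+O(s^2)\ge s\Big(\frac{1}{\sqrt{2\rho}}-c\Big)+O(s^2)>0,
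\end{equation*}
which is impossible. Hence $D(\tau)=t$, and $J(\tau)>0$ yields $\Delta(\tau)>c^2t^2$. Letting $c\uparrow1/\sqrt{2\rho}$ shows that $\max_K\Delta\ge t^2/(2\rho)$.
\end{proof}

To state the main result, we measure the nonuniqueness caused by tilts of size $t$ by
\begin{equation*}
\sigma_\ve(t):=\sup\big\{\|x-x'\|\;\big|\;(x,\lm),(x',\lm')\in S(v,0)\cap\B_\ve(\oz),\ \|v\|\le t\big\}.
\end{equation*}
For small $\ve>0$, strong metric subregularity gives $\sigma_\ve(t)=O(t)$, while strong regularity gives $\sigma_\ve(t)=0$ for all small $t$.

\begin{Theorem}[\bf lower bound for the splitting of solutions]\label{split} Let $\Th$ be any closed convex set, and assume {\rm(MR)}.

{\bf(i)} Fix $\rho>h$, and let $r,t_0$ be as in Section~{\rm\ref{sect2}}. Suppose that $G$ is not strongly regular around $(\hat z,\hat p)$, where $(\hat p,\hat z)\in\W_{r/2}$ and $\hat p=(\hat v,\hat w)$. Then for every $t\in(0,t_0]$ there are $v\in\B_t(\hat v)$ and $(x,\lm),(x',\lm')\in S(v,\hat w)\cap\B_{\kappa t}(\hat z)$ satisfying \eqref{gap}.

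{\bf(ii)} Either $G$ is strongly regular around $(\oz,0)$, or $h>0$ and
\begin{equation}\label{lower}
\liminf_{t\downarrow0}\frac{\sigma_\ve(t)}{t}\ge\frac1h\quad\mbox{for every }\ve>0.
\end{equation}
\end{Theorem}
\begin{proof}
In the setting of (i) there are $p_j\to\hat p$ and distinct $z_j,z_j'\in S(p_j)$ converging to $\hat z$. For large $j$ these pairs lie in $\W_{r/2}$. Apply Proposition~\ref{sep} to each of them with the same $t$. The resulting triples are bounded, and the bounds in \eqref{gap} do not depend on $j$. Since $\gph S$ is closed, any cluster point has the properties claimed in (i).

To prove (ii), suppose that $G$ is not strongly regular around $(\oz,0)$ and use (i) with $(\hat p,\hat z)=(0,\oz)$. We get $t/\rho\le\|x-x'\|\le2\kappa t$. As $\rho>h$ is arbitrary, $h\ge1/(2\kappa)>0$. We also get $\sigma_\ve(t)\ge t/\rho$ whenever $t\le\min\{t_0,\ve/\kappa\}$. Letting $t\downarrow0$ and then $\rho\downarrow h$ proves \eqref{lower}.
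\end{proof}

\begin{Remark}[\bf approximate uniqueness implies uniqueness]
Under (MR), the inequality $\sigma_{\kappa t}(t)<t/\rho$ for a {\em single} $t\in(0,t_0]$ already implies strong regularity around $(\oz,0)$. This inequality involves only primal solutions and only tilts. The conclusion is exact local uniqueness of primal-dual solutions for all small perturbations $(v,w)$.
\end{Remark}

\section{Strong Regularity under Parabolic Regularity}\label{sect4}

By Theorem~\ref{split}, any failure of strong regularity is visible to first order in the perturbation. We now turn this into a test at the reference point. Let $T$ be the tangent cone to $\gph N_\Th$ at $(\oy,\olm)$. It consists of the limits of $(y_j-\oy,\lm_j-\olm)/t_j$ with $t_j\downarrow0$ and $\lm_j\in N_\Th(y_j)$, and it is the graph of the graphical derivative $DN_\Th(\oy,\olm)$. The {\em linearized KKT system} with tilt $v$ is
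\begin{equation}\label{lin}
H\xi+A^*\eta=v,\qquad\eta\in DN_\Th(\oy,\olm)(A\xi).
\end{equation}

The {\em second subderivative} of the indicator function $\delta_\Th$ at $\oy$ for $\olm$ is
\begin{equation*}
q(u):=\liminf_{t\downarrow0,\;u'\to u}\frac{\delta_\Th(\oy+tu')-t\la\olm,u'\ra}{t^2/2}.
\end{equation*}
The set $\Th$ is {\em parabolically regular} at $\oy$ for $\olm$ if, whenever $q(u)<\infty$, this lower limit is attained along sequences with $\|u_j-u\|=O(t_j)$. It is {\em parabolically derivable} at $\oy$ for $u$ if the set of limits of $2(y_j-\oy-t_ju)/t_j^2$ with $y_j\in\Th$ and $t_j\downarrow0$ is nonempty and each of them is also a limit along an arc in $\Th$. Consider the following assumption.

\medskip\noindent
{\bf(PR)} The set $\Th$ is parabolically regular at $\oy$ for $\olm$, and it is parabolically derivable at $\oy$ for every tangent vector orthogonal to $\olm$.
\medskip

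This is the hypothesis of \cite[Theorem~3.2]{mms}, on which the proof of \cite[Theorem~5.6]{mms} rests. By that theorem, (PR) implies that $DN_\Th(\oy,\olm)=\partial(q/2)$ and that $N_\Th$ is {\em proto-differentiable}: every vector of $T$ is the right derivative at $0$ of an arc in $\gph N_\Th$ starting at $(\oy,\olm)$. Under (PR), therefore, \eqref{lin} is the KKT system for minimizing $\frac12\la H\xi,\xi\ra+\frac12q(A\xi)-\la v,\xi\ra$.

\begin{Theorem}[\bf pointwise second-order test for strong regularity]\label{test} Assume {\rm(MR)} and consider the following statements.

{\bf(i)} The mapping $G$ is strongly regular around $(\oz,0)$.

{\bf(ii)} System \eqref{lin} has exactly one solution for every $v\in\R^n$.

{\bf(iii)} Any two solutions $(\xi,\eta),(\xi',\eta')$ of \eqref{lin} with the same $v\in\B$ satisfy $h\|\xi-\xi'\|<1$.

\noindent Then {\rm(ii)}$\Rightarrow${\rm(iii)}$\Rightarrow${\rm(i)} for every closed convex set $\Th$. Under {\rm(PR)} the three statements are equivalent.
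\end{Theorem}
\begin{proof}
Suppose that $t_j\downarrow0$, $z_j\in S(p_j)$, $p_j/t_j\to(v,w)$, and $(z_j-\oz)/t_j\to(\xi,\eta)$. Expanding $\nabla_xL$ and $f$ to first order gives
\begin{equation}\label{limit}
H\xi+A^*\eta=v,\qquad(A\xi+w,\eta)\in T.
\end{equation}
In particular, \eqref{aubin} implies that \eqref{limit} is solvable for every $(v,w)$.

Implication (ii)$\Rightarrow$(iii) is obvious. Suppose that (i) fails. Apply Theorem~\ref{split}(i) at $(0,\oz)$ with $\rho_j\downarrow h$ and admissible $t_j\downarrow0$. Divide the resulting tilts, and the deviations of the solutions from $\oz$, by $t_j$. Along a subsequence we obtain $v\in\B$ and two solutions of \eqref{lin} with $\|\xi-\xi'\|\ge1/h$. Hence (iii) fails.

Finally, assume (PR) and (i). Let $(\xi,\eta)$ solve \eqref{lin}. By proto-differentiability, for all small $t>0$ there are $\lm_t=\olm+t\eta+o(t)$ and $y_t=\oy+tA\xi+o(t)$ with $\lm_t\in N_\Th(y_t)$. Then $z_t:=(\ox+t\xi,\lm_t)$ belongs to $S(p_t)$ for some $p_t=(tv,0)+o(t)$. A second solution $(\xi',\eta')$ gives $z_t'$ and $p_t'$ in the same way. The Lipschitz continuity of the localization of $S$ yields $\|z_t-z_t'\|=o(t)$, so the two solutions agree. This proves (ii).
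\end{proof}

\begin{Corollary}[\bf differentiable projections]\label{diff} Let $\Th$ be any closed convex set whose projection $\Pi$ is differentiable at $\oy+\olm$. Then {\rm(MR)} implies that $G$ is strongly regular around $(\oz,0)$.
\end{Corollary}
\begin{proof}
We have $\gph N_\Th=\{(\Pi(\zeta),\zeta-\Pi(\zeta))\mid\zeta\in\R^m\}$, so $T$ is a subspace of dimension $m$. The linear mapping $(\xi,u,\eta)\mapsto(H\xi+A^*\eta,u-A\xi)$ from $\R^n\times T$ to $\R^{n+m}$ is onto, because \eqref{limit} is always solvable. It is therefore injective, and statement (ii) of Theorem~\ref{test} holds.
\end{proof}

\begin{Remark}[\bf comparison with known criteria]
Under (MR) and (PR), strong regularity depends only on $H$, $A$, and $q$. In contrast to \cite{om}, Theorem~\ref{test} needs no definability, and in contrast to \cite{ms} it needs no cone reducibility. It imposes no differentiability property at nearby points. The singleton SC derivative in \cite{go} requires all limits of Jacobians of $\Pi$ at $\oy+\olm$ to coincide, and it also yields strict differentiability of the solution map. Corollary~\ref{diff} obtains strong regularity from differentiability at that one point.
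\end{Remark}

Both of our examples use $\Th=\epi g$, $\oy=0$, and $\olm=(0,-1)$. Here $g\colon\R^d\to\R$ is convex and $g(\xi)=g_2(\xi)+o(\|\xi\|^2)$ for a continuous function $g_2$ that is positively homogeneous of degree $2$. Such sets satisfy (PR). Indeed, the tangent vectors orthogonal to $\olm$ are the vectors $(\omega,0)$. The function $q$ is infinite at all other vectors, and $q(\omega,0)=2g_2(\omega)$ is attained along $(\omega,g(t\omega)/t)=(\omega,0)+O(t)$. The second-order limits for $(\omega,0)$ are the pairs $(\omega',\beta)$ with $\beta\ge2g_2(\omega)$. Each is realized by the arc $(\xi_t,\max\{g(\xi_t),t^2\beta/2\})$ with $\xi_t:=t\omega+t^2\omega'/2$.

Metrically regular gradients and subdifferentials with several solution branches are known; see the examples in \cite{kk02} and the one of Ma and Sun recalled in \cite[Example~4.7]{om}. The purpose of the next example is to bound the best constant in \eqref{lower}.

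\begin{Example}[\bf the lower bound is optimal up to a factor of 3]\label{three}
Let $e_1,e_2,e_3\in\R^2$ be unit vectors with zero sum, and put $g(\xi):=2(\max_i\la e_i,\xi\ra)^2$. For $x=(\xi,x_3)\in\R^2\times\R$ consider the problem
\begin{equation*}
\min\;x_3-\|\xi\|^2\quad\mbox{subject to}\quad x\in\Th:=\epi g,
\end{equation*}
with $\ox=0$ and $\olm=(0,0,-1)$. Then (PR) holds, $H={\rm diag}(-2,-2,0)$, and $h=2$. We claim that (MR) holds and that $\sigma_\ve(t)/t\to3/h$ for small $\ve>0$.

We first compute $R:=(\partial g-2I)^{-1}$. Let $e_i^\perp$ be a unit vector orthogonal to $e_i$. The three sectors $\Sigma_i:=\{ae_i+be_i^\perp\mid|b|\le\sqrt3\,a\}$ cover the plane, and their boundaries are the rays through the vectors $-e_i$. In the interior of $\Sigma_i$ we have $\nabla g(\xi)=4\la e_i,\xi\ra e_i$. On the boundary rays we have $\partial g(-ae_i)=\{-ae_i+be_i^\perp\mid|b|\le\sqrt3\,a\}$. It follows that
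\begin{equation}\label{two}
R(ae_i+be_i^\perp)=\Big\{\frac{ae_i-be_i^\perp}{2},\ -ae_i\Big\}\qquad\mbox{whenever }|b|\le\sqrt3\,a.
\end{equation}
On the common ray of $\Sigma_i$ and $\Sigma_j$ both formulas give $\{-ae_i,-ae_j\}$. Hence $R$ is Lipschitz with constant $1$ in the Hausdorff distance, and $\partial g-2I$ is metrically regular.

Write $v=(v',v_3)$, $w=(w',w_3)$, $\theta:=1-v_3$, and $u:=\xi+w'$. Near $\oz$ the multiplier is nonzero, and the perturbed KKT system reads
\begin{equation}\label{exkkt}
\frac{v'-2w'}{\theta}\in\partial g(u)-\frac{2u}{\theta},\qquad x_3=g(u)-w_3,\qquad\lm=v-\nabla\ph_0(x).
\end{equation}
The mapping $(u,\theta)\mapsto(\partial g(u)-2u/\theta,\theta)$ differs from $(u,\theta)\mapsto(\partial g(u)-2u,\theta)$ by a smooth mapping that vanishes at $(0,1)$ together with its derivative. It is thus metrically regular there. By \eqref{exkkt}, the pair $(x,\lm)$ is a locally Lipschitz function of $(u,v,w)$. So $S$ has the Aubin property \eqref{aubin} with some constants, which is equivalent to (MR).

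Now let $w=0$ and $\|v\|\le t$. Then \eqref{exkkt} says that $\xi\in R(c)$ with $c:=v'/\theta+(2/\theta-2)\xi$. Since $\|\xi\|\le\|c\|$ by \eqref{two}, we get $\xi=O(t)$, $c=v'+O(t^2)$, and $x_3=O(t^2)$. The two points in \eqref{two} are at distance $\frac12\sqrt{9a^2+b^2}$. Therefore $\sigma_\ve(t)\le3t/2+O(t^2)$, while the tilt $v=(te_1,0)$ gives $\sigma_\ve(t)\ge3t/2$. This proves the claim.
\end{Example}

The next example shows that (MR) cannot be replaced in Theorem~\ref{split} by the hypotheses under which robust isolated calmness and superlinear convergence of the SQP method are proved in \cite{mms}.

\begin{Example}[\bf failure of the lower bound without metric regularity]
Let $g(0)=g'(0)=0$ and $g'(s)=3s+2s^2\sin(1/s)$ for $0<|s|\le1/4$, and extend $g$ affinely to a ${\cal C}^1$ function on $\R$. It is convex, since $g''(s)=3+4s\sin(1/s)-2\cos(1/s)\ge0$ for $0<|s|<1/4$. Minimize $x_2-x_1^2$ over $\epi g$, with $\ox=0$ and $\olm=(0,-1)$. Then (PR) holds, $A=I$, and $\la Hu,u\ra+q(u)=\omega^2$ for $u=(\omega,0)$. Thus the second-order sufficient condition and the strict Robinson constraint qualification of \cite{mms} are satisfied.

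For $w=0$ the KKT system near $\oz$ reduces to $x_2=g(x_1)$ and $(1-v_2)g'(x_1)-2x_1=v_1$. If $\|v\|\le t$, its small solutions satisfy $x_1=v_1+O(t^2)$ and $x_2=O(t^2)$. On the other hand, $g'(s)-2s$ is not injective on any neighborhood of $0$, because its derivative takes both signs there. Hence $0<\sigma_\ve(t)=O(t^2)$ for small $\ve$, and neither alternative of Theorem~\ref{split}(ii) holds.
\end{Example}

\section{Stability of KKT Systems without Parabolic Regularity}\label{sect5}

In this section $\Th$ is an arbitrary closed convex set. Put $\nu:=n+m$ and consider the normal map
\begin{equation*}
\Psi(x,\zeta):=\big(\nabla_xL(x,\zeta-\Pi(\zeta)),\ \Pi(\zeta)-f(x)\big),\qquad(x,\zeta)\in\R^\nu.
\end{equation*}
To a point $a=(x,\zeta)$ we associate the pair $(p,z)$ with $p=\Psi(a)$ and $z=(x,\zeta-\Pi(\zeta))$. This is a bijection from $\R^\nu$ onto $\gph S$, whose inverse is given by $\zeta=\lm+f(x)+w$. It is locally Lipschitz in both directions. Fix $\rho>h$, let $\bar a$ correspond to $(0,\oz)$, and take a closed ball $U$ centered at $\bar a$ whose image lies in $\W_{r/2}$. The {\em exceptional set} $E$ consists of those $a\in U$ for which $G$ is not strongly regular around the associated point.

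We call $E$ {\em porous} if there are $\alpha,s_0>0$ such that every ball of radius $s\le s_0$ in $\R^\nu$ contains a ball of radius $\alpha s$ disjoint from $E$.

\begin{Theorem}[\bf size of the exceptional set]\label{porous} Let $\Th$ be any closed convex set, and assume {\rm(MR)}.

{\bf(i)} The set $E$ is compact and porous. Both $E$ and the compact set of perturbations $\Psi(E)$ have Hausdorff dimension smaller than $\nu$.

{\bf(ii)} If $G$ is not strongly metrically subregular at $(\oz,0)$, then $E$ has positive $(\nu-1)$-dimensional Hausdorff measure in every neighborhood of $\bar a$.
\end{Theorem}
\begin{proof}
Strong regularity persists at nearby points of the graph, so $E$ is compact. By \eqref{aubin} and Theorem~\ref{split}(i), there is $C>0$ such that for all $t\in(0,t_0]$ we have:

\smallskip
(a) $\Psi(\B_{Ct}(a))\supset\B_t(\Psi(a))$ for every $a\in U$;

(b) for every $a\in E$ there are $b,b'\in\B_{Ct}(a)$ with $\Psi(b)=\Psi(b')$ and $\|b-b'\|\ge t/\rho$.
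\smallskip

Suppose that $E$ is not porous. Then there are balls $\B_{s_j}(a_j)$ with $s_j\to0$ in which every ball of radius $s_j/j$ meets $E$. The points $a_j$ are bounded. Along a subsequence, the mappings
\begin{equation*}
\Psi_j(a):=\frac{\Psi(a_j+s_ja)-\Psi(a_j)}{s_j}
\end{equation*}
converge locally uniformly to a Lipschitz mapping $\Psi_\infty\colon\R^\nu\to\R^\nu$. Each point $a$ of the open unit ball is a limit of points of $(E-a_j)/s_j$. Properties (a) and (b) are invariant under this rescaling and pass to the limit by compactness. So $\Psi_\infty$ satisfies both of them at every such $a$ and for every $t>0$.

By Rademacher's theorem we can choose such a point $a$ at which $\Psi_\infty$ is differentiable. Property (a) shows that $\nabla\Psi_\infty(a)$ is onto, and hence invertible. The points in (b) satisfy $0=\nabla\Psi_\infty(a)(b-b')+o(t)$ as $t\downarrow0$. Thus $\|b-b'\|=o(t)$, which contradicts (b). Hence $E$ is porous.

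Porosity gives an integer $M$ such that, whenever a small cube is divided into $M^\nu$ equal cubes, one of them misses $E$. Iterating shows that the dimension of $E$ is at most $\log(M^\nu-1)/\log M<\nu$. The Lipschitz image $\Psi(E)$ obeys the same bound. This proves (i).

To prove (ii), suppose that $E$ has zero $(\nu-1)$-dimensional measure in an open ball $U'\subset U$ centered at $\bar a$. Then the open set $U'\setminus E$ is connected and has full measure in $U'$. On this set $\Psi$ is locally bi-Lipschitz, so $\det\nabla\Psi$ has one sign almost everywhere. Property (a) gives $|\det\nabla\Psi|\ge C^{-\nu}$ almost everywhere. By Reshetnyak's theorem on quasiregular mappings \cite[Theorem~I.4.1]{ri}, a Lipschitz mapping from a domain of $\R^\nu$ to $\R^\nu$ whose Jacobian determinant has one sign and is bounded away from zero has discrete fibers. Thus $\bar a$ is isolated in $\Psi^{-1}(0)$, and $\oz$ is isolated in $S(0)$. Together with (MR), this is strong metric subregularity.
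\end{proof}

The last theorem gives conditions on the Hessian under which nothing needs to be assumed about $\Th$. The argument for part (ii) adapts the proof by Bates, Johnson, Lindenstrauss, Preiss, and Schechtman \cite[Section~4]{bjlps} that Lipschitz quotient mappings of the plane have discrete fibers.

\begin{Theorem}[\bf Hessians with few negative eigenvalues]\label{inertia} Let $\Th$ be any closed convex set, assume {\rm(MR)}, and let $k$ be the number of negative eigenvalues of $H$, counted with multiplicity.

{\bf(i)} If $k\le1$, then $G$ is strongly regular around $(\oz,0)$.

{\bf(ii)} If $k\le2$, then $G$ is strongly metrically subregular at $(\oz,0)$.

\noindent The conclusion of {\rm(i)} can fail for $k=2$, even under {\rm(PR)}.
\end{Theorem}
\begin{proof}
The last assertion is Example~\ref{three}. For (i) and (ii) we first simplify the data. Let $\ox=0$, and choose $0<\mu<1/(4\kappa)$ so that $H+\mu I$ is nonsingular. Replace $f$ by its linearization and $\ph_0$ by $\la\nabla\ph_0(0),x\ra+\frac12\la(H+\mu I)x,x\ra$. This changes $G$ by a mapping that vanishes at $\oz$ and has Lipschitz constant smaller than $1/(4\kappa)$ near $\oz$. By the perturbation theorem, the new KKT mapping is metrically regular with constant $2\kappa$. If it has either of the claimed properties, it has that property with constant $2\kappa$, and the same theorem transfers it back to $G$.

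We may thus assume that $f$ is affine and $\ph_0(x)=\la b,x\ra+\frac12\la Hx,x\ra$, where $H$ is nonsingular and has at most $d$ negative eigenvalues. Here $d=1$ in (i) and $d=2$ in (ii). The spectral decomposition gives $H=P-B^*B$ with $P$ positive definite and $B\colon\R^n\to\R^d$ linear.

Fix $p=(v,w)$ with $S(p)\ne\emptyset$. For $y\in\R^d$, let $X(y)$ be the unique minimizer of $\frac12\la Px,x\ra+\la b-v-B^*y,x\ra$ over the nonempty closed convex set $\{x\mid f(x)+w\in\Th\}$. Put
\begin{equation*}
F(y):=y-BX(y).
\end{equation*}
By strong convexity, $F$ is Lipschitz with a constant $\ell$ independent of $p$. Suppose that $(x,\lm)\in S(v+B^*c,w)$, and let $y:=c+Bx$. Then $Px+b+A^*\lm=v+B^*y$, which gives
\begin{equation}\label{red}
x=X(y)\qquad\mbox{and}\qquad F(y)=c.
\end{equation}
In particular, each $(p,(x,\lm))\in\W_{r/2}$ yields a zero $Bx$ of $F$. Distinct solutions yield distinct zeros by \eqref{red} and Lemma~\ref{basic}(i).

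Set $\delta:=t_0/(1+\|B\|)$. Given such a solution and a unit vector $e\in\R^d$, Lemma~\ref{basic}(ii) provides a Lipschitz path $(x(s),\lm(s))\in S(v+sB^*e,w)$, $0\le s\le\delta$, starting at it. By \eqref{red}, the path $\gamma(s):=se+Bx(s)$ satisfies
\begin{equation}\label{lift}
\gamma(0)=Bx,\qquad F(\gamma(s))=se\quad\mbox{for }0\le s\le\delta.
\end{equation}
All these paths lie in a fixed bounded set.

To prove (i), let $d=1$ and suppose that strong regularity fails. Then for a suitable $p$ we obtain two such zeros $y<y'$ with $\ell(y'-y)<\delta$. Take the paths \eqref{lift} from $y$ for $e=\pm1$. For $s>0$ they avoid the zeros of $F$, so each lies in $(-\infty,y)$ or in $(y,y')$. They cannot both lie in $(-\infty,y)$: each would cover a left neighborhood of $y$, while $F$ has opposite signs on them. So one of them lies in $(y,y')$, and $\delta=|F(\gamma(\delta))|\le\ell(y'-y)$. This contradiction proves (i).

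To prove (ii), let $d=2$ and $p=0$, and suppose that $\oz$ is not isolated in $S(0)$. Then $F$ has infinitely many distinct zeros $y_j$ of the above kind. Let $e_1,e_2,e_3$ be unit vectors with zero sum, and let $W_i$ be the open sector of nonzero vectors making an angle smaller than $\pi/3$ with $e_i$. Denote by $\gamma_{ij}$ a path \eqref{lift} from $y_j$ for $e=e_i$. By boundedness we can select three of the zeros, say $y_1,y_2,y_3$, such that for each $i$ the three endpoints $\gamma_{ij}(\delta)$ are within $\delta/(2\ell)$ of one another.

The mapping $F$ sends the ball of radius $\delta/(2\ell)$ around $\gamma_{i1}(\delta)$ into $\B_{\delta/2}(\delta e_i)\subset W_i$. Hence the three sets $\gamma_{ij}((0,\delta])$, $j=1,2,3$, lie in one component $O_i$ of the open set $F^{-1}(W_i)$. The domains $O_1,O_2,O_3$ are disjoint and contain no zeros of $F$.

The set $O_i\cup\{y_1,y_2\}$ is path connected, so it contains a simple arc from $y_1$ to $y_2$. Take a simple arc in $O_i\cup\{y_3\}$ from $y_3$ to an interior point of the first arc, and stop it when it first meets that arc. We obtain three arcs that join a point of $O_i$ to $y_1,y_2,y_3$ and are otherwise disjoint. Doing this for $i=1,2,3$ embeds the complete bipartite graph $K_{3,3}$ in the plane, which is impossible. Therefore $\oz$ is isolated in $S(0)$, and (ii) follows.
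\end{proof}

\section{Conclusions}\label{sect6}

For ${\cal C}^2$ data and any closed convex constraint set, the solutions of a metrically regular KKT system are either locally unique or split at a linear rate of at least $1/h$ at every small scale. This determines how far the distance between solutions in \cite[Theorem~5.6]{mms} can be reduced. Under (PR), the linearized system \eqref{lin} decides which case occurs.

Two questions remain. The best numerator in \eqref{lower} lies between $1$ and $3$, and we do not know its value. We also do not know whether metric regularity of the KKT mapping implies strong metric subregularity for every closed convex set. By Theorems~\ref{porous} and \ref{inertia}, a counterexample would need at least three negative eigenvalues in the Hessian of the Lagrangian and an exceptional set of Hausdorff dimension in $[n+m-1,\,n+m)$.

\end{document}
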